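# Informational Confidence Sets under a Known Sampling Rule and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a random number $N\le n$ of observations, informational confidence intervals pay a factor $\log n$ in their risk. We show that this factor disappears when the sampling rule is known and the confidence set need not be connected. If the set may have at most $k$ pieces, the factor becomes $\log n/\log k$, and the resulting length is asymptotically optimal for Gaussian observations. The method requires only a log-concave likelihood. It extends to bandit problems and context trees.

## I. Introduction

Let $\bar X_t$ be the average of $t$ independent observations with mean $\mu$ and rate function $I(\cdot;\mu)$. Garivier [1] proved that, for every random sample size $N\le n$,
$$P\big(N\,I(\bar X_N;\mu)\ge\delta\big)\le 2e\lceil\delta\log n\rceil e^{-\delta}.\tag{1}$$
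He interpreted the factor $\log n$ as the cost of the randomness of $N$. It forces the interval $\{\mu: N I(\bar X_N;\mu)\le\delta\}$ to use a threshold $\delta\approx\log\log n$. This interval, however, makes no use of the rule that produced $N$. Must a statistician who knows the rule still pay?

### A. Motivating Examples

The rule is known in both of the applications that motivate (1).

*1) Bandit Problems:* The arms are drawn by an algorithm, whose behavior can be computed under any candidate vector of means.

*2) Context Tree Estimation:* Once the tree is given, the last symbols of the sequence determine which transition probability is observed next.

### B. Self-Normalized Bounds and Their Limits

Inequality (1) has been refined and extended to unbounded horizons [2], [3] and to several arms [4], [5]. All these bounds keep an iterated logarithm, once per arm, and in linear models the threshold of [6] is of order $\log n$.

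The iterated logarithm is known to be necessary for time-uniform estimation [7], [8], and for intervals at a fixed horizon under adaptive sampling [9]. Lower bounds for estimation errors and intervals in adaptive regression appear in [10], [11].

Sequential analysis does use the stopping rule. Exact confidence sets are obtained there by inverting tests [12], and they need not be intervals [13]. Woodroofe [14] showed that the effect of stopping on coverage becomes tractable after averaging over the parameter. That averaging is the starting point below. We know of no earlier bound on the size of an exact confidence set that holds for every rule and is free of iterated logarithms.

### C. Informational Confidence Sets

The *risk* of a confidence set $C$ is $\sup_\theta P_\theta(\theta\notin C)$, and $|C|$ denotes its Lebesgue measure. For integers $n,k\ge2$, let
$$\Lambda=\left\lceil\frac{\log n}{\log k}\right\rceil .$$
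For Gaussian observations and a fixed risk, the answer to our question is as follows.

| Use of the rule | Shape of $C$ | Optimal worst-case order of the length |
|---|---|---|
| no | arbitrary | $\sqrt{(\log\log n)/N}$ |
| yes | at most $k$ intervals | $\sqrt{(1+\log\Lambda)/N}$ |
| yes | arbitrary | $\sqrt{1/N}$ |

Under a known rule, the factor $\log n$ is thus the price of having few connected components. It can be removed entirely, but in the worst case this takes polynomially many pieces.

Section II treats one parameter. Theorem 1 removes the factor $\log n$, Theorem 2 limits the number of pieces, and Theorem 3 and Proposition 1 give the lower bounds. Theorem 4 extends the construction to vectors. Section III contains the applications, including the exact asymptotics of the Gaussian problem (Corollary 1).

## II. Confidence Sets without the Iterated Logarithm

Let $\Theta\subset\mathbb R^d$ be convex with non-empty interior. The complete record $\omega\in\Omega$ of the experiment has density $p_\theta(\omega)$ with respect to a $\sigma$-finite measure $\nu$. We make one assumption.

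**(H)** For every $\omega$, the function $\theta\mapsto p_\theta(\omega)$ is continuous and log-concave, and $\bar p(\omega)=\sup_\theta p_\theta(\omega)\in(0,\infty)$.

A sampling rule driven by past observations and independent randomization contributes to the likelihood a factor free of $\theta$. It therefore does not affect (H). Knowing the rule means knowing the laws $P_\theta$.

For $x,\delta>0$ and $j\ge1$, define the random objects
$$D(\theta)=\log\frac{\bar p}{p_\theta},\qquad R_x=\{\theta\in\Theta: D(\theta)\le x\},\qquad T_j=R_{(j+1)\delta}\setminus R_{j\delta}.$$
The sets $R_x$ are convex and have positive measure. Under $P_\theta$, the point $\theta$ lies almost surely in $R_\delta$ or in one of the shells $T_j$. In a one-parameter exponential model, $R_\delta$ is the informational interval of [1] (see Section III).

Until Section II-D, we take $d=1$ and write $L=|R_\delta|$. The rule enters the construction only through the deterministic functions
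$$F_j(\theta,\ell)=P_\theta\big(\theta\in T_j,\ L\le\ell\big).$$

**Theorem 1.** *Under (H), for every $\delta\ge3$ and $\alpha\in(0,1)$, the set*
$$C=R_\delta\cup\bigcup_{j\ge1}\big\{\theta\in T_j:\ F_j(\theta,L)>2^{-j}\alpha\big\}$$
*has risk at most $\alpha$. For every outcome of the experiment,*
$$|C|\le\Big(1+\frac{15e^{-\delta}}{\alpha}\Big)|R_\delta| .$$

Equivalently, a relative increase $\eta$ in length yields the risk $15e^{-\delta}/\eta$. Up to a constant, this is the Cramér bound for a fixed sample size. No upper bound on $N$ is needed.

The idea is that a rule can defeat a particular value of the parameter, but not most values in an interval. For instance, "stop when $|\bar X_t|\ge c/\sqrt t$" defeats the value $0$. The defeated values are added to $R_\delta$.

### A. Short Proof of Theorem 1

We first record three consequences of (H). If $L<\infty$, then
$$|R_{(j+1)\delta}|\le(j+1)L,\tag{2}$$
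$$\int_{T_j}p_\theta\,d\theta\le e^{-j\delta}\int_{R_\delta}p_\theta\,d\theta,\tag{3}$$
$$\int_{R_\delta}p_\theta\,d\theta\ge\frac{1-e^{-\delta}}{\delta}\,\bar p\,L.\tag{4}$$

Indeed, convexity of $D$ gives $sR_x+(1-s)R_y\subset R_{sx+(1-s)y}$. Hence $V(x)=|R_x|$ is concave on $(0,\infty)$ and $V(x)/x$ is non-increasing, which gives (2).

On $[0,\infty)$, the image of Lebesgue measure by $D$ consists of a possible atom at $0$ and of the non-increasing density $V'$. Thus (3) follows from
$$\int_{j\delta}^{(j+1)\delta}e^{-x}V'(x)\,dx\le e^{-j\delta}\int_0^\delta e^{-x}V'(x)\,dx .$$
Finally, $\int_{R_\delta}e^{-D}=e^{-\delta}L+\int_0^\delta e^{-x}V(x)\,dx$, and the bound $V(x)\ge xL/\delta$ on $(0,\delta]$ gives (4).

*Risk.* Fix $\theta$ and $j$. The function $F_j(\theta,\cdot)$ is the distribution function of a sub-probability measure on $[0,\infty]$. For any $\beta>0$, this measure gives mass at most $\beta$ to the initial segment $\{\ell:F_j(\theta,\ell)\le\beta\}$. Consequently,
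$$P_\theta\big(\theta\in T_j,\ F_j(\theta,L)\le2^{-j}\alpha\big)\le2^{-j}\alpha .\tag{5}$$
Summing over $j$ gives $P_\theta(\theta\notin C)\le\alpha$.

*Length.* Fix an outcome $\omega_0$. We may assume that $\ell=L(\omega_0)$ is finite. Let $J=R_{(j+1)\delta}(\omega_0)$, and let $J^+$ be the set of points of $\Theta$ within distance $(j+1)\ell$ of $J$. By (2), $|J^+|\le3(j+1)\ell$.

Consider any $\omega$ with $L(\omega)\le\ell$. If $T_j(\omega)$ meets $J$, then (2) shows that $R_\delta(\omega)\subset J^+$. Whether or not it does, (3) therefore yields
$$\int_{J\cap T_j(\omega)}p_\theta(\omega)\,d\theta\le e^{-j\delta}\int_{J^+}p_\theta(\omega)\,d\theta .$$
Integrate over these $\omega$. Since $\int p_\theta\,d\nu=1$, Fubini's theorem gives
$$\int_JF_j(\theta,\ell)\,d\theta\le e^{-j\delta}|J^+|\le3(j+1)e^{-j\delta}\ell .$$
By Markov's inequality, and because $2e^{-\delta}\le1/10$,
$$|C(\omega_0)\setminus R_\delta(\omega_0)|\le\frac{3\ell}{\alpha}\sum_{j\ge1}(j+1)(2e^{-\delta})^j\le\frac{15e^{-\delta}}{\alpha}\,\ell .\qquad\blacksquare$$

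### B. A Variant with Few Pieces

Combining this argument with a peeling, as in [1], controls the number of components. The slices can now have ratio $k$ instead of a ratio close to $1$.

**Theorem 2.** *Assume (H), and let $\delta\ge3$ and $\eta\in(0,1)$. Suppose that $\ell_0\le L\le k^m\ell_0$ for every outcome, where $\ell_0>0$ and $k\ge2$, $m\ge1$ are integers. There is a confidence set $C$, the union of $R_\delta$ and at most $\eta k$ other intervals, such that $|C|\le(1+\eta)|R_\delta|$ and*
$$\sup_\theta P_\theta(\theta\notin C)\le\frac{100}{\eta}\,m\,\delta\,e^{-\delta}.$$

In particular, $C$ has at most $k$ components.

*Proof.* Let $\beta=100\,\delta e^{-\delta}/\eta$. Partition $\Omega$ into $m$ events, on each of which $h\le L\le kh$ for some constant $h$. Fix one such event $A$, and partition $\mathbb R$ into intervals ("cells") of length $h$. For a cell $Q$, let
$$G_j(Q,\ell)=e^{-j\delta}\int_{A\cap\{L\le\ell\}}\bar p\;\mathbf 1\{Q\cap R_{(j+1)\delta}\ne\emptyset\}\,d\nu .$$
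On $A$, add to $R_\delta$ every cell $Q$ such that, for some $j$, $Q$ meets $R_{(j+1)\delta}$ and $G_j(Q,L)>2^{-j}\beta$.

For $\theta\in Q$, we have $P_\theta(A,\ \theta\in T_j,\ L\le\ell)\le G_j(Q,\ell)$. The argument for (5) then gives $P_\theta(A,\ \theta\notin C)\le\beta$. The total risk is at most $m\beta$.

Now fix $\omega_0\in A$, and define $\ell$ and $J$ as before. This time, let $J^+$ be the set of points of $\Theta$ within distance $(j+2)\ell$ of $J$, so that $|J^+|\le(3j+5)\ell$.

Let $\omega\in A$ satisfy $L(\omega)\le\ell$. By (2), at most $(j+3)L(\omega)/h$ cells meet $R_{(j+1)\delta}(\omega)$. If one of them also meets $J$, then $R_\delta(\omega)\subset J^+$. By (4) and Fubini's theorem,
$$h\sum_{Q:\,Q\cap J\ne\emptyset}G_j(Q,\ell)\le\frac{\delta}{1-e^{-\delta}}(j+3)e^{-j\delta}|J^+| .$$
The added cells therefore have total length at most
$$\frac{\delta\ell}{\beta(1-e^{-\delta})}\sum_{j\ge1}(j+3)(3j+5)(2e^{-\delta})^j\le\frac{100\,\delta e^{-\delta}}{\beta}\,\ell=\eta\ell .$$
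Their number is at most $\eta\ell/h\le\eta k$. $\blacksquare$

### C. Lower Bounds

In this subsection, the observations are i.i.d. $\mathcal N(\mu,1)$ with $\mu\in\mathbb R$, so that $|R_\delta|=2\sqrt{2\delta/N}$. The first result shows that the factor $\Lambda$ cannot be avoided.

**Theorem 3.** *There is an absolute constant $\delta_0$ with the following property. For all $\delta\ge\delta_0$ and $n,k\ge2$, there is a stopping time $N\le n$ such that, for every $\rho\in(0,1)$, every possibly randomized confidence set with at most $k$ components and length at most $\rho|R_\delta|$ has risk at least*
$$\Big(1-\rho-\frac6{\sqrt\delta}\Big)\Big(1-\exp\big(-\Lambda\,\delta^{-2}e^{-\delta}\big)\Big).$$

*Proof.* We use a Cantor-type family of means, as in [8]. The prior and the rule are chosen so that, when the rule is triggered, the posterior is spread evenly across $R_\delta$. The numerical inequalities below hold once $\delta_0$ is large enough, uniformly in $n$ and $k$.

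*The prior.* Set
$$K=\sqrt{2\delta},\quad M=k\lceil K\rceil,\quad q=k\lceil K\rceil^4,\quad m=\min\Big\{1+\Big\lfloor\frac{\log n}{2\log q}\Big\rfloor,\ \lfloor e^{2\delta}\rfloor\Big\}.$$
Let $\xi_0,\dots,\xi_{m-1}$ be independent digits. Each takes $M$ equally spaced values $x$ from $-K$ to $K$, with probabilities proportional to $e^{x^2/2}$. Put
$$\mu=\sum_{l<m}\xi_lq^{-l},\qquad c_i=\sum_{l<i}\xi_lq^{-l}.$$
Then $\mu=c_i+q^{-i}(\xi_i+r_i)$, where $r_i$ depends only on later digits and $|r_i|\le K/(q-1)\le K^{-3}$.

Let $\Gamma_i$ be the set of possible values of $c_i$. Two such values whose digits first differ at an index $l<i$ are at distance at least
$$q^{-l}\Big(\frac{2K}{M-1}-\frac{2K}{q-1}\Big)\ge q^{-l}\frac KM\ge K^4q^{-i}.\tag{6}$$

*The rule.* For $0\le i<m$, let $t_i=q^{2i}\le n$. Stop at the first $t_i$ such that $\bar X_{t_i}$ is within $K^{-2}q^{-i}$ of $\Gamma_i$. If there is none, stop at $n$. Define
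$$Y_i=q^i(\bar X_{t_i}-c_i),\qquad A_i=\{N=t_i,\ |Y_i|\le K^{-2}\}.$$

*Coverage on $A_i$.* Condition on the first $t_i$ observations, on any randomization of $C$, and on all digits except $\xi_i$. This determines $A_i$ and, on $A_i$, the set $C$. The conditional probability that $\xi_i=x$ is proportional to
$$\exp\big(x^2/2-(Y_i-r_i-x)^2/2\big)\ \propto\ \exp\big(x(Y_i-r_i)\big).$$
On $A_i$, the last exponent lies in $[-2/K,2/K]$. Each value thus has probability at most $e^{4/K}/M$.

The $M$ corresponding means have spacing $2K/((M-1)\sqrt N)$. A union of $k$ intervals of total length at most $2\rho K/\sqrt N$ contains at most $\rho(M-1)+k$ of them. Hence
$$P(\mu\in C\mid A_i)\le e^{4/K}(\rho+1/K)\le\rho+6/K.\tag{7}$$

*Probability of $\bigcup_iA_i$.* Now condition on all the digits. The variables $Z_i=q^i(\bar X_{t_i}-\mu)$ are standard Gaussian, and $Y_i=Z_i+\xi_i+r_i$. The variables $U_0=Z_0$ and $U_i=Z_i-Z_{i-1}/q$ are independent centered Gaussians with variances in $[1-q^{-2},1]$. Since $|\xi_i|\le K$, each of the independent events
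$$H_i=\{|U_i+\xi_i|\le K^{-2}/2\}$$
has probability at least $w=e^{-\delta}/(3K^2)$.

The event $\{\max_i|Z_i|\le2K\}$ fails with probability at most $me^{-2K^2}\le e^{-2\delta}$. When it holds, $|Y_i|\le3K+1$ for all $i$, so by (6) no point of $\Gamma_i$ other than $c_i$ can trigger the rule. Moreover, $H_i$ then implies $|Y_i|\le K^{-2}/2+2K^{-3}\le K^{-2}$. Therefore
$$P\Big(\bigcup_iA_i\Big)\ge1-e^{-mw}-e^{-2\delta}\ge(1-1/K)(1-e^{-mw}),$$
where we used $1-e^{-mw}\ge w/2\ge Ke^{-2\delta}$.

If $m=\lfloor e^{2\delta}\rfloor$, then $1-e^{-mw}\ge1-1/K$. Otherwise, the inequality $\log q\le(1+6\log\lceil K\rceil)\log k$ gives
$$m\ge\frac{\Lambda}{4(1+6\log\lceil K\rceil)}\ge\frac{6\Lambda}\delta,$$
so that $mw\ge\Lambda\delta^{-2}e^{-\delta}$. In both cases,
$$P\Big(\bigcup_iA_i\Big)\ge(1-2/K)\big(1-\exp(-\Lambda\delta^{-2}e^{-\delta})\big).$$
The events $A_i$ are disjoint and $8/K\le6/\sqrt\delta$. Together with (7), this proves the stated bound for the probability of non-coverage averaged over the prior, hence for the risk. $\blacksquare$

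Knowledge of the rule is also necessary, whatever the shape of the set. The next result is a version for Lebesgue measure of the lower bounds in [7], [8]. It uses Pratt's relation between length and false coverage [15].

**Proposition 1.** *Let $C_t$ depend only on $X_1,\dots,X_t$. If $C_N$ has risk at most $\alpha$ for every stopping time $N\le n$, then, as $n\to\infty$,*
$$\max_{t\le n}\ \sup_\mu\ \sqrt t\,E_\mu|C_t|\ge(1-\alpha-o(1))\sqrt{2\log\log n}.$$

*Proof.* Fix $\theta$. Stopping at the first exclusion of $\theta$ shows that $A=\{\theta\in C_t\text{ for all }t\le n\}$ satisfies $P_\theta(A)\ge1-\alpha$.

Let $t_i=4^i$ for $1\le i\le m=\lfloor\log n/\log4\rfloor$, and let $|u|\le u_0=\sqrt{(\log m)/2}$. Denote by $W_i$ the likelihood ratio of $P_{\theta+u2^{-i}}$ to $P_\theta$ at time $t_i$. Under $P_\theta$,
$$\operatorname{Cov}(W_i,W_l)=\exp(u^22^{-|i-l|})-1\le2^{-|i-l|}\sqrt m .$$
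The average $\bar W$ of the $W_i$ thus has mean $1$ and variance at most $3/\sqrt m$. It follows that
$$\frac1m\sum_{i=1}^mP_{\theta+u2^{-i}}(\theta\in C_{t_i})\ge E_\theta[\bar W\mathbf 1_A]\ge1-\alpha-2m^{-1/4}.$$
Integrate over $|u|\le u_0$ and $\theta\in[0,T]$. After the substitution $\mu=\theta+u2^{-i}$, the left side is at most $(T+2u_0)\max_i\sup_\mu2^iE_\mu|C_{t_i}|$. The right side is $2u_0T(1-\alpha-2m^{-1/4})$. Divide by $T$ and let $T\to\infty$. $\blacksquare$

### D. Vector Form

In dimension $d$, the regions have different shapes and cannot be ordered by a single length. We replace this ordering by an iterative pruning, similar to the degeneracy ordering of a graph. Define the maximal operator
$$\mathcal M_xf(\theta)=\sup\Big\{\frac1{|R_x(\omega)|}\int_{R_x(\omega)}|f|\ :\ \omega\text{ such that }\theta\in\operatorname{int}R_x(\omega)\Big\},$$
with $\sup\emptyset=0$.

**Theorem 4.** *Assume (H), and let $\delta\ge d$ and $B\ge1$. Suppose that, for each $x\ge\delta$, the diameter of $R_x(\omega)$ is bounded uniformly in $\omega$, and $\|\mathcal M_xf\|_2\le B\|f\|_2$ for all $f\in L^2(\mathbb R^d)$. There is a confidence set $C\supset R_\delta$ with $|C|\le2|R_\delta|$ for every outcome, and with risk at most*
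$$\alpha=16B^2\Big(\frac{8e\delta}d\Big)^de^{-\delta}.$$

*Proof.* We may assume $\alpha<1$, which implies $8^{d+1}e^{-\delta}\le1$. By the Brunn–Minkowski inequality, $x\mapsto|R_x|^{1/d}$ is concave. Hence
$$|R_y|\le(y/x)^d|R_x|\qquad\text{for }y\ge x>0.\tag{8}$$

Fix $j\ge1$ and put $x=(j+1)\delta$. We have $\int_{R_x}p_\theta\,d\theta\ge\bar p\,e^{-d}|R_d|$, so (8) gives
$$\int_{T_j}p_\theta\,d\theta\le\kappa\int_{R_x}p_\theta\,d\theta,\qquad\kappa=(ex/d)^de^{-j\delta}.\tag{9}$$
Let $\beta=2^{-j}\alpha$ and $\gamma=2^{-j(d+1)}$. Since $j+1\le2^j$,
$$\frac{\kappa B^2}{\beta\gamma^2}\le\frac{B^2}\alpha\Big(\frac{e\delta}d\Big)^d\big(8^{d+1}e^{-\delta}\big)^j\le\frac12.\tag{10}$$

Starting from $\Omega_0=\Omega$, define for $r\ge1$ the decreasing sequences
$$E_r=\big\{\theta:P_\theta(\Omega_{r-1}\cap\{\theta\in T_j\})>\beta\big\},$$
$$\Omega_r=\big\{\omega\in\Omega_{r-1}:|E_r\cap R_x(\omega)|>\gamma|R_x(\omega)|\big\}.$$

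We show that every outcome is eventually removed. Let $\mathbb B_s$ be the ball of radius $s$ about the origin, and let $\Delta$ bound the diameter of $R_x$. If $\omega\in\Omega_r$ and $T_j(\omega)$ meets $\mathbb B_s$, then $R_x(\omega)\subset\mathbb B_{s+\Delta}$. The interior of $R_x(\omega)$ is then contained in
$$O=\{\mathcal M_x\mathbf 1_{E_r\cap\mathbb B_{s+\Delta}}>\gamma\}.$$
By Fubini's theorem, (9) and Chebyshev's inequality,
$$\beta|E_{r+1}\cap\mathbb B_s|\le\int_{\Omega_r}\int_{T_j\cap\mathbb B_s}p_\theta\,d\theta\,d\nu\le\kappa|O|\le\frac{\kappa B^2}{\gamma^2}|E_r\cap\mathbb B_{s+\Delta}| .$$
Iterating with (10) gives $|E_{r+1}\cap\mathbb B_s|\le2^{-r}|\mathbb B_{s+r\Delta}|\to0$. Each $\omega$ therefore has a first index $r(\omega)$ with $\omega\notin\Omega_{r(\omega)}$.

Set $C_j(\omega)=E_{r(\omega)}\cap R_x(\omega)$. By (8), $|C_j|\le\gamma|R_x|\le2^{-j}|R_\delta|$.

Fix $\theta$. Since $\bigcap_r\Omega_r=\emptyset$, there is a first index $r_0$ with $\theta\notin E_{r_0}$. If $\theta\in T_j(\omega)\setminus C_j(\omega)$, then $r(\omega)\ge r_0$, so that $\omega\in\Omega_{r_0-1}$. By the definition of $E_{r_0}$, we get $P_\theta(\theta\in T_j\setminus C_j)\le2^{-j}\alpha$.

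The set $C=R_\delta\cup\bigcup_jC_j$ has the required properties. $\blacksquare$

## III. Application to Estimation

### A. One-Parameter Exponential Models

Suppose that the observations have density $e^{\theta x-b(\theta)}$ with respect to some reference measure, and that $\Theta$ is the natural parameter interval. For any almost surely finite stopping time $N\ge1$, the likelihood is proportional to $\exp(N(\theta\bar X_N-b(\theta)))$. Outside a null set of outcomes, (H) holds and
$$D(\theta)=N\,I\big(\bar X_N;\mu(\theta)\big).$$
Theorem 1 thus applies to every such model. Gaussian, Bernoulli and Poisson likelihoods are also log-concave in the mean, so their lengths may be measured on the scale of $\mu$.

Now let $N\le n$. In the Gaussian model, $L$ varies by a factor of at most $\sqrt n$.

In the Bernoulli model, $\mathrm{kl}(x,(1-s)x+sy)\le-\log(1-s)$ for all $y\in[0,1]$. Hence $1\ge L\ge1-e^{-\delta/n}\ge1/n$ when $\delta\ge3$ and $n\ge2$.

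In both models, Theorem 2 provides at most $k$ intervals, of total length at most $(1+\eta)|R_\delta|$, with risk at most
$$\frac{100}\eta\,\delta\left\lceil\frac{\log n}{\log k}\right\rceil e^{-\delta}.\tag{11}$$
This has the form of (1), with the logarithm taken in base $k$.

For $\mathcal N(\mu,1)$ observations, the resulting threshold is optimal to first order. Let $\delta^*(n,k,\alpha)$ be the infimum of those $\delta$ for which every stopping time $N\le n$ admits a possibly randomized confidence set of risk at most $\alpha$, with at most $k$ components and length at most $2\sqrt{2\delta/N}$.

**Corollary 1.** *Uniformly over $n,k\ge2$ and $\alpha\in(0,1/2]$, as $\Lambda/\alpha\to\infty$,*
$$\delta^*(n,k,\alpha)\sim(1-\alpha)^2\,\log\left(\frac1\alpha\left\lceil\frac{\log n}{\log k}\right\rceil\right).$$

*Proof.* Fix $\varepsilon\in(0,1/4]$.

For the upper bound, take $\eta=\varepsilon$ and $\delta=(1+\varepsilon)\log(\Lambda/\alpha)$. The risk (11) is eventually at most $\varepsilon\alpha$. Map $C$ to a circle of circumference $|C|$ by $\theta\mapsto|C\cap(-\infty,\theta]|$, and delete a uniformly placed arc of relative length $(1-\varepsilon)\alpha$. The new set has risk at most $\alpha$ and at most $2+\lfloor k/4\rfloor\le k$ components. Thus
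$$\delta^*\le(1+\varepsilon)^3\big(1-(1-\varepsilon)\alpha\big)^2\log(\Lambda/\alpha).$$

For the lower bound, take $\delta=(1-\varepsilon)\log(\Lambda/\alpha)$ and $z=\Lambda\delta^{-2}e^{-\delta}$, so that $\alpha/z\to0$. If the threshold $\rho^2\delta$ is feasible for some $\rho<1$, Theorem 3 gives
$$1-\rho-\frac6{\sqrt\delta}\le\frac\alpha{1-e^{-z}}\le\alpha+\frac\alpha z .$$
Hence $\delta^*\ge(1-\alpha-o(1))^2\delta$. Letting $\varepsilon\to0$ concludes the proof. $\blacksquare$

At a fixed risk, (11) and Corollary 1 show that a length $O(1/\sqrt N)$ is attainable for all rules if and only if $k\ge n^c$ for some $c>0$.

### B. Bandits and Context Trees

Consider $d$ arms drawn by any known algorithm. The arms are either Bernoulli, or Gaussian with unit variance and each drawn at least once. With $N_a$ the number of draws of arm $a$ and $\bar X_a$ its empirical mean,
$$D(\mu)=\sum_{a=1}^dD_a(\mu_a),\qquad D_a(\mu_a)=N_a\,I(\bar X_a;\mu_a).$$
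The same formula holds for a binary context tree source with a given tree of $d$ leaves and a given initial past. The $\mu_a$ are then the transition probabilities.

**Corollary 2.** *There is an absolute constant $c$ such that, in these models and for every $\delta\ge d$, some confidence set for $\mu$ has risk at most $(c\delta/d)^de^{-\delta}$ and volume at most twice that of*
$$\Big\{\mu:\ \sum_{a=1}^dN_a\,I(\bar X_a;\mu_a)\le\delta\Big\}.$$

*Proof.* The diameters of the regions $R_x$ are bounded, so it remains to estimate $B$ in Theorem 4. Let $\mathcal M^*$ be the maximal operator over axis-parallel boxes containing the point. It is dominated by a composition of $d$ one-dimensional uncentered Hardy–Littlewood operators, each of which has norm $1+\sqrt2$ on $L^2$ [16].

Fix $\omega$ and $\mu\in R_x$, and define on $\Theta$
$$g(u)=\prod_{a=1}^d\exp\Big(-\frac dx\max\{D_a(u_a),D_a(\mu_a)\}\Big).$$
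The non-empty superlevel sets of the $a$-th factor are intervals containing $\mu_a$. Hence $g$ is a mixture of indicators of boxes containing $\mu$, and $\int|f|g\le\mathcal M^*f(\mu)\int g$.

On $R_x$ we have $g\ge e^{-2d}$. Moreover, by (8),
$$\int g\le\int_0^\infty e^{-v}|R_{vx/d}|\,dv\le|R_x|\int_0^\infty e^{-v}\big(1+(v/d)^d\big)\,dv\le2|R_x| .$$
Therefore $\mathcal M_x\le2e^{2d}\mathcal M^*$, and Theorem 4 applies with $B=2\cdot18^d$. $\blacksquare$

A threshold $\delta=2\log(1/\alpha)+O(d)$ thus suffices for every algorithm and every horizon. This is the order of the $\chi^2_d$ quantile that governs a fixed Gaussian design. By comparison, the bound of [4] carries an additional factor $\lceil\delta\log n\rceil^d$, and the general threshold of [5] contains a term $3\log(1+\log N_a)$ for each arm.

### C. Adaptive Regression in the Plane

Let $Y_t=\langle v_t,\theta\rangle+\zeta_t$ for $t\le n$, where $\theta\in\mathbb R^2$, $n\ge3$, and the $\zeta_t$ are independent standard Gaussians. The vectors $v_t$ have norm at most $1$ and follow a known predictable rule, with $v_1,v_2$ the canonical basis. Put $\Sigma=\sum_tv_tv_t^\top$.

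**Corollary 3.** *For $\alpha\le1/2$, there is a confidence set of risk at most $\alpha$ and area at most*
$$c\,\frac{\log(1/\alpha)+\log\log n}{\sqrt{\det\Sigma}},$$
*where $c$ is an absolute constant.*

*Proof.* The region $R_x$ is an ellipse of area $2\pi x/\sqrt{\det\Sigma}$, with semi-axes between $\sqrt{2x/n}$ and $\sqrt{2x}$. It lies in a rectangle of comparable area whose side lengths form one of $O(\log^2n)$ dyadic pairs.

Córdoba [17] proved that the maximal operator over rectangles with given sides $s_1\le s_2$, in all positions and directions, has squared $L^2$ norm $O(1+\log(s_2/s_1))$. Summing over the pairs gives $B^2=O(\log^3n)$. Theorem 4 then applies with $\delta=O(\log(1/\alpha)+\log\log n)$. $\blacksquare$

The confidence ellipse of [6] has $\log n$ in place of $\log\log n$.

All these sets are valid at the end of the specified experiment and concern the whole parameter. They rely on a parametric model, so they do not inherit the extension of (1) to arbitrary bounded variables. The constants have not been optimized, and computing the sets efficiently is left open.
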